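\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\title{The minimal order of nonlinear surrogate models\\
for semilinear parabolic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

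\begin{abstract}
Optimization and model predictive control of PDEs call for surrogate models
that are accurate for all admissible controls. For the linear heat equation
with one input, $O(L^2)$ states suffice for the tolerance $e^{-L}$. Reduced
bases for semilinear equations can be much larger, and one may hope that
nonlinear reduction, for example by autoencoders or recurrent networks,
restores the linear order. We prove that it does not. Consider the heat
equation with any polynomial nonlinearity of degree at least two, one scalar
input, and one scalar output. For almost every actuator and sensor of class
$C^s$, every surrogate whose state depends continuously on the input needs
$\exp(c\sqrt{L\log L})$ states, even if the controls are small and smooth.

The bound is sharp up to the constant $c$, because a Galerkin model on a linear
space generated by localized impulse responses attains it. Thus, for these
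equations, nonlinear reduction can lower the order of a linear reduced basis
by at most a fixed power. We derive consequences for the reachable set and for
mixed-integer optimal control.
\end{abstract}

\section{Introduction}\label{sec:intro}

Proper orthogonal decomposition (POD) and related techniques replace a partial
differential equation (PDE) by a small dynamical system. In model predictive
control, this system should be computed once and then be valid for every
control that the optimizer may try. Manns and Ulbrich \cite{MU} construct such
models for semilinear parabolic equations from simplified Newton steps. The
first step contributes the impulse response of the linearized equation. The
second contributes impulse responses to products of the basis vectors found so
far. The accuracy improves, but in their first experiment the basis grows from
$14$ to $1168$ vectors.

The additional vectors stem from products of a few others. This suggests that
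the growth is an artifact of linear subspaces, and that a model with few states
and a nonlinear decoder \cite{LC,HPU} could avoid it. We decide this question
for
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
\partial_t y-\Delta y+N(y)&=Fu &&\text{on }(-T,T)\times\Omega,\\
y&=0 &&\text{on }(-T,T)\times\partial\Omega,\\
y(-T)&=0 &&\text{on }\Omega,
\end{aligned}\right.
\qquad z(t)=\int_\Omega G\,y(t)\dd x.
\end{equation}
Here $N$ is a polynomial, the control $u$ and the output $z$ are scalar
functions of time, and the actuator $F$ and the sensor $G$ are functions of
space. We write $y[u]$ and $z[u]$ for the state and the output. We ask how many
numbers a model has to remember at time $0$ in order to predict $z[u]$ on
$(0,T)$.

For linear systems, Unger and Gugercin \cite{UG} identify Hankel singular
values with Kolmogorov widths. Grubi\v{s}i\'c and Kressner \cite{GK} prove that
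the eigenvalues of parabolic Gramians decay like $\exp(-c\sqrt n)$. Hence
$O(L^2)$ states give the accuracy $e^{-L}$ if $N$ is linear. Zuyev et al.\
\cite{ZFB} estimate Kolmogorov widths of reachable sets of bilinear systems
from above. Cohen and DeVore \cite{CD} and Li and Zhang \cite{LZ} study widths
under holomorphic maps. In \cite{LZ}, an abstract holomorphic map turns
exponentially decaying widths into quasi-polynomially decaying ones. This is an
obstruction for linear subspaces, and the map itself is an efficient nonlinear
decoder. Lower bounds that do apply to nonlinear surrogates are given by
Lanthaler and Stuart \cite{LS} for worst-case operators of prescribed
regularity and by Pan et al.\ \cite{PHB} for classes of fading memory systems.
They do not concern a given parabolic equation.

Our approach is to show that \eqref{eq:state} acts as a memory. Oscillations of
the control on $k$ time scales interact with oscillations of $F$ on $k$ length
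scales. At order $k+1$ in the control, resonances write to $k^k$ slowly
decaying modes, and a second resonance reads these modes into the output. The
signals have the size $k^{-Ck^2}$. This is far below the error of any multiscale
approximation with an affordable ratio of scales. We therefore compute a
determinant exactly at infinite scale separation and continue it analytically,
first in the ratio of the scales and then in $F$, $G$, and $u$.

Several ingredients are classical. The rank of the derivative of the map from
past inputs to future outputs determines the order of exact realizations
\cite{Jak}, and this derivative also underlies nonlinear balancing \cite{FS}.
Multitone inputs are used to measure Volterra kernels \cite{BTC}. The
generation of new directions by nonlinear interaction of modes is the basis of
the Agrachev--Sarychev method \cite{AS,Ner}. The use of the Borsuk--Ulam theorem
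against continuous encoders follows DeVore et al.\ \cite{DHM}.

\subsection{Contribution}

We abbreviate
\[
\phi(n)\coloneqq\frac{(\log n)^2}{\log\log n}.
\]
Our main result, Theorem~\ref{thm:main}, states that every surrogate of
\eqref{eq:state} with $n$ states has a worst-case output error of at least
$e^{-C\phi(n)}$. It holds in every space dimension, on every bounded Lipschitz
domain, for every polynomial $N$ of degree at least two with $N(0)=0$, and for
almost every pair $(F,G)$ of class $C^s$, as well as for almost every $F$ if
$G=F$. We assume nothing about the surrogate except that its state depends
continuously on the past input. The same bound holds for the manifold widths
and the entropy numbers of the reachable set.

To show that the bound is sharp, we localize the mechanism of \cite{MU} and
obtain Galerkin models with error $e^{-c\phi(n)}$. Consequently, the minimal
order for the tolerance $e^{-L}$ is
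\[
\exp\big(\Theta(\sqrt{L\log L})\big),
\]
both among all surrogates and among Galerkin models on linear spaces.

\subsection{Structure of the paper}

Section~\ref{sec:newton} derives tree expansions from the simplified Newton
method. In Section~\ref{sec:lower} we evaluate them on oscillatory data and
prove the lower bound. Section~\ref{sec:galerkin} provides the matching
Galerkin models. Section~\ref{sec:miocp} treats binary controls, and
Section~\ref{sec:conclusion} discusses the scope of the results. Two elementary
estimates are collected in Appendix~\ref{app}.

\section{Simplified Newton method}\label{sec:newton}

We work under the following assumption throughout.

\begin{assumption}\label{ass:data}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain, translated so
that $0\in\Omega$. Let $N(y)=\sum_{r=1}^pN_ry^r$ be a real polynomial with
$p\ge2$ and $N_p\ne0$. Let $F,G\in L^\infty(\Omega)$, and let $s\ge1$ be a fixed
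integer.
\end{assumption}

We set $U\coloneqq H^s_0(-T,T)$ and regard $U_-\coloneqq H^s_0(-T,0)$ as a
subspace of $U$. The constants $c,C>0$ may change from line to line. They never
depend on the parameters $j$, $k$, $n$, or $L$. We allow complex data in
intermediate steps, and integrals of products contain no conjugation. The $n$th
largest singular value is denoted by $\sigma_n$.

Let $\cS^-$ and $\cS^+$ be the solution operators of $\partial_t-\Delta+N_1$
with zero initial value and of $-\partial_t-\Delta+N_1$ with zero final value,
both with Dirichlet conditions. They are bounded on
$L^\infty((-T,T)\times\Omega)$. For a source $f$ in place of $Fu$, the
simplified Newton method with linearization point $0$ reads
\begin{equation}\label{eq:newton}
y^{(0)}=0,\qquad
y^{(j+1)}=\cS^-\Big(f-\sum_{r=2}^pN_r\,(y^{(j)})^r\Big).
\end{equation}

\begin{proposition}\label{prp:newton}
There is $r_0>0$ such that \eqref{eq:newton} converges uniformly for complex
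$f$ with $\|f\|_\infty<r_0$. The limit is the bounded mild solution, and it is
a bounded holomorphic function of $f$.
\end{proposition}
\begin{proof}
For small $r_0$, the right-hand side of \eqref{eq:newton} is a uniform
contraction on a small ball of $L^\infty$. The iterates are polynomials in $f$.
\end{proof}

For $\|Fu\|_\infty<r_0$ we define the \emph{Hankel operator along $u$} and its
bilinear form by
\[
\cH_u:U_-\to L^2(0,T),\quad \cH_uv\coloneqq(z'[u]v)|_{(0,T)},\qquad
h(F,G,u;v^-,v^+)\coloneqq\int_0^Tv^+\,\cH_uv^-\dd t.
\]
Functions $v^+\in L^2(0,T)$ are extended by zero.

By a \emph{tree} we mean an ordered rooted tree whose inner vertices have
between $2$ and $p$ children. Its leftmost leaf is \emph{marked}, and the path
from this leaf to the root is the \emph{spine}. For either sign, we attach a
function to each vertex as follows.
\begin{itemize}
\item An unmarked leaf carries $\cS^-(Fu)$. The marked leaf carries
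$\cS^-(Fv^-)$ for the sign $-$ and $\cS^+(Gv^+)$ for the sign $+$.
\item An inner vertex whose children carry $g_1,\dots,g_r$ carries
$\cS^\pm(g_1\cdots g_r)$ if it is on the spine and $\cS^-(g_1\cdots g_r)$
otherwise.
\end{itemize}
An inner vertex with $r$ children has the weight $-rN_r$ on the spine and
$-N_r$ off the spine. Let $c_\cT$ be the product of the weights of the tree
$\cT$. We define $w_j^\pm$ as the sum, over all trees with $j+1$ leaves, of
$c_\cT$ times the function at the root. There are at most $C^{j+1}$ such trees,
so
\begin{equation}\label{eq:wbound}
\|w_j^\pm\|_\infty\le C^{j+1}\|Fu\|_\infty^j
\,(\|F\|_\infty+\|G\|_\infty)\,\|v^\pm\|_{L^2}.
\end{equation}

\begin{lemma}\label{lem:expansion}
After decreasing $r_0$, we have $h=\sum_{j\ge0}h_j$ with
\begin{equation}\label{eq:hj}
h_j=\sum_{i=0}^j\int_\Omega w_i^-(0)\,w_{j-i}^+(0)\dd x.
\end{equation}
The polynomial $h_j$ is homogeneous of degree $j$ in $u$ and of degree $j+2$ in
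$(F,G)$.
\end{lemma}
\begin{proof}
Let $y=y[u]$. The linearized state and the adjoint state solve
\[
w^-=\cS^-\big(Fv^--(N'(y)-N_1)w^-\big),\qquad
w^+=\cS^+\big(Gv^+-(N'(y)-N_1)w^+\big).
\]
Integration by parts on $(0,T)$, where $v^-=0$, gives
$h=\int_\Omega w^-(0)w^+(0)\dd x$. We insert these equations and the fixed
point equation of \eqref{eq:newton} into each other and sort by the degree in
$u$. This gives $w^\pm=\sum_jw_j^\pm$, and the series converge by
\eqref{eq:wbound}.
\end{proof}

\section{Application to surrogate models}\label{sec:lower}

\subsection{General framework}

We specify the admissible controls and the class of competing models.

\begin{assumption}\label{ass:controls}
The set $\Uad$ of real controls is bounded in $L^\infty(-T,T)$ and contains a
ball of $U$ around $0$. There is $M>0$ such that $y[u]$ exists and
$\|y[u]\|_\infty\le M$ for all $u\in\Uad$.
\end{assumption}

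By Proposition~\ref{prp:newton}, every sufficiently small ball of $U$
qualifies.

\begin{definition}\label{def:surrogate}
A \emph{surrogate of order $n$} consists of two maps. The encoder
$\mathcal E:\Uad\to\R^n$ is continuous with respect to the $L^\infty$-norm, and
$\mathcal E(u)$ depends only on $u|_{(-T,0)}$. The decoder
$\mathcal D:\R^n\times L^\infty(0,T)\to L^2(0,T)$ is arbitrary. The
\emph{error} of the surrogate is
\[
\sup_{u\in\Uad}
\big\|z[u]-\mathcal D\big(\mathcal E(u),u|_{(0,T)}\big)\big\|_{L^2(0,T)}.
\]
\end{definition}

Every model $\dot x=f(t,x,u)$, $\hat z=g(t,x,u)$ on $\R^n$ whose solution
depends continuously on $u$ is of this form, with $\mathcal E(u)=x(0)$. This
includes POD models, models on nonlinear manifolds, and neural differential
equations. Recurrent networks with $n$ hidden states are covered in the same
way. The cost of evaluating $f$ and $g$ is not restricted.

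\subsection{Guiding example}\label{sec:example}

The example of \cite{MU} is $\partial_ty-a\Delta y+by^3=Fu$ with $a,b>0$. A
dilation of $\Omega$ gives $a=1$. For bounded $F$ and zero initial value, the
maximum principle yields $\|y[u]\|_\infty\le2T\|Fu\|_\infty$. Hence
Assumption~\ref{ass:controls} holds for box constraints $|u|\le u_{\max}$ of
any size.

\subsection{Oscillatory test data}\label{sec:data}

Let $k$ be a sufficiently large multiple of $p-1$. We set
\[
m\coloneqq k^k,\quad X\coloneqq k^{k^2},\quad q\coloneqq k^4,\quad
B\coloneqq k^6m,\quad K\coloneqq B^2,\quad\tau\coloneqq B^{-2}.
\]
The ratio of scales $R\in[k^3,2k^3]$ will be chosen later. A quantity is
\emph{negligible} if it is bounded by $e^{-ck^4}$, uniformly in $R$ and in all
indices. Multiplication by $X^C$ preserves negligibility.

We fix a bijection $a\mapsto\beta_a$ from $\{1,\dots,k\}^k$ to
$\{k^6,2k^6,\dots,mk^6\}$. The \emph{carriers} are the following numbers:
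\begin{align*}
&K\alpha R^j, &&1\le j\le k,\quad \alpha\in\{1,\dots,k\}
&&\text{(carriers of level $j$)},\\
&-K\textstyle\sum_{j=1}^ka_jR^j+\iota\beta_a,
&&a\in\{1,\dots,k\}^k,\quad\iota\in\{-1,1\} &&\text{(closing carriers)}.
\end{align*}
The spatial envelope is
\[
\chi(x)\coloneqq\prod_{i=1}^d\Big(\frac{\sin x_i}{x_i}\Big)^q
=\int e^{\ii\eta\cdot x}\dd\mu(\eta),
\]
where $\mu$ is an even probability measure on $[-q,q]^d$. The temporal envelope
$\psi$ is the density of $\tau$ plus a sum of $q$ independent uniform variables
on $[0,\tau/q]$. It is a spline of class $C^{q-2}$ with support $[\tau,2\tau]$,
and
\begin{equation}\label{eq:Psi}
\Psi(\zeta)\coloneqq\int\psi(t)e^{-\zeta t}\dd t
\quad\text{satisfies}\quad
|\Psi(\zeta)|\le\min\Big\{1,\Big(\frac{2q}{\tau|\zeta|}\Big)^q\Big\}
\quad\text{for }\operatorname{Re}\zeta>0.
\end{equation}
We fix $\vartheta\in C_c^\infty(-4,4)$ with $0\le\vartheta\le1$ and
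$\vartheta=1$ on $[-3,3]$. The test data are
\begin{equation}\label{eq:data}
\begin{gathered}
F=G=\chi(x)\sum_{\text{carriers }\xi}e^{\ii\xi x_1},\qquad
u(t)=\vartheta(t/\tau)\sum_{j=1}^k\sum_{\alpha=1}^{2k}e^{\ii K^2\alpha R^{2j}t},\\
v_b^\pm(t)=\psi(\pm t)e^{-\ii\omega_bt},\qquad
\omega_b\coloneqq K^2\sum_{j=1}^kb_jR^{2j},\qquad b\in\{1,\dots,2k\}^k.
\end{gathered}
\end{equation}
All of these functions have $C^s$-norm at most $k^{Ck}$.

We call the $k+1$ carriers $Ka_1R,\dots,Ka_kR^k$ and
$-K\sum_ja_jR^j+\iota\beta_a$ the \emph{resonant family} of $(a,\iota)$.

\begin{lemma}\label{lem:resonance}
A sum of between $1$ and $k+1$ carriers, with repetitions allowed, has modulus
at least $3K$ unless the summands form a resonant family. A sum of $k$ of the
frequencies $K^2\alpha R^{2j}$ of $u$ differs from $\omega_b$ by at least $K^2$
unless the summands are $K^2b_1R^2,\dots,K^2b_kR^{2k}$.
\end{lemma}
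\begin{proof}
Up to an error of at most $(k+1)B\le K$, the first sum is $K\sum_jn_jR^j$ with
integers $|n_j|\le k(k+1)$. Since $R\ge k^3$, this has modulus at least $KR/2$
unless all $n_j$ vanish. If they all vanish, there is a closing carrier, and
therefore at least one carrier of each level. As there are at most $k+1$
summands, they form a resonant family. The second claim follows in the same way
with $R^2$ in place of $R$, because all $b_j$ are positive.
\end{proof}

\subsection{A product formula for the resonant terms}

Fix $a$, $\iota$, and $b$. A \emph{labeled tree} is a tree with $k+1$ leaves
together with two bijections. The first assigns the resonant family of
$(a,\iota)$ to the leaves. The second assigns the \emph{labels} $1,\dots,k$ to
the unmarked leaves. Each leaf also receives a shift $\eta_l\in[-q,q]^d$, and
its wave vector is $\eta_l$ plus its carrier times the first unit vector
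$\mathbf e$.

For a vertex $\nu$, let $\xi_\nu$ be the sum of the wave vectors of the leaves
below $\nu$, where a leaf counts as below itself. We set
$\lambda_\nu\coloneqq\xi_\nu\cdot\xi_\nu+N_1$. At the root, denoted by $*$, we
have
\begin{equation}\label{eq:root}
\xi_*=\iota\beta_a\mathbf e+\sum_l\eta_l,\qquad
\Big|\sum_l\eta_l\Big|<\frac{k^6}2,\qquad 0<\lambda_*\le5B^2.
\end{equation}
Let $\nu\ne*$. If $\nu$ is off the spine, $I_\nu$ denotes the set of labels
below $\nu$. If $\nu$ is on the spine, $I_\nu$ denotes the set of labels
\emph{not} below $\nu$. In both cases $I_\nu\neq\emptyset$. We define
\[
\omega_\nu\coloneqq K^2\sum_{j\in I_\nu}b_jR^{2j},\qquad
D_\nu^\pm\coloneqq
\begin{cases}
\lambda_\nu+\ii\omega_\nu&\text{off the spine},\\
\lambda_\nu-\lambda_*\pm\ii\omega_\nu&\text{on the spine},
\end{cases}
\]
and, summing over labeled trees $\cT$,
\begin{equation}\label{eq:W}
W_b^\pm(x)\coloneqq\sum_{a,\iota}\sum_{\cT}c_\cT\int
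\frac{\Psi(\lambda_*)}{\prod_{\nu\ne*}D_\nu^\pm}\,
e^{\ii\xi_*\cdot x}\dd\mu^{\otimes(k+1)}(\eta).
\end{equation}

\begin{lemma}\label{lem:product}
Let $w_j^\pm$ be formed with the data \eqref{eq:data} and $v^\pm=v_b^\pm$, and
extend it by zero to $\R^d$. Then $w_j^\pm(0)$ for $j<k$ and
$w_k^\pm(0)-W_b^\pm$ are negligible in $L^2(\R^d)$.
\end{lemma}
\begin{proof}
Only the times $|t|\le4\tau$ contribute to $w_j^\pm(0)$.

\emph{Step 1: removal of the boundary.}
Let $\varpi(x)\coloneqq(1+|x|^2/3)^{-q/2}$. The inequality
$(\sin t/t)^2\le(1+t^2/3)^{-1}$ gives $|\chi|\le\varpi\le1$. Moreover,
$\Delta\varpi\le q^2\varpi$, so that $e^{t\Delta}\varpi\le2\varpi$ on $\R^d$ for
$t\le8\tau$. Hence the whole-space analogues of $\cS^\pm$ map functions bounded
by $\varpi$ to functions bounded by $C\varpi$ on our time interval. By the
maximum principle, their values differ from those of $\cS^\pm$ by at most
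$C\sup_{\partial\Omega}\varpi\le Ce^{-cq}$ in $\Omega$. We replace the at most
$2k+1$ operators in each tree one at a time, starting at the leaves. The total
change in $\Omega$ is at most $X^Ce^{-cq}$. The resulting functions are bounded
by $X^C\varpi$ and are thus negligible in $L^2(\R^d\setminus\Omega)$. We may
therefore compute on $\R^d$.

\emph{Step 2: plane waves.}
Consider a tree with $j+1\le k+1$ leaves. We select a carrier and a shift at
each leaf and a frequency of $u$ at each unmarked leaf. There are at most $X^C$
discrete choices. The vertex $\nu$ now carries $e^{\ii\xi_\nu\cdot x}$ times a
scalar function of time, its amplitude. At this vertex, $\cS^\pm$ acts by
$f\mapsto\int_0^\infty e^{-\lambda_\nu t'}f(\cdot\pm t')\dd t'$. Since $\mu$ is
positive, Plancherel's theorem gives
\begin{equation}\label{eq:plancherel}
\Big\|\int A(\eta)\,e^{\ii\sum_l\eta_l\cdot x}\dd\mu^{\otimes(j+1)}(\eta)
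\Big\|_{L^2(\R^d)}\le\|\chi^{j+1}\|_{L^2}\sup|A|\le C\sup|A|.
\end{equation}
It thus suffices to compute the amplitude of the root at $t=0$ up to a
negligible error.

\emph{Step 3: fast vertices.}
We call $\nu$ fast if $\lambda_\nu\ge2K^2$. By Lemma~\ref{lem:resonance}, all
vertices are fast, except for the root if the carriers form a resonant family.
At a fast vertex, $\cS^\pm$ reduces the bounds $1$ and $e^{\pm K^2t}$ by a factor
of at least $K^2$. We use this twice.

First, $|\vartheta(t/\tau)-1|\le e^{-K^2(t+3\tau)}$ for $t\le3\tau$. Induction
from the leaves shows that the amplitude of a vertex $\nu$ off the spine is
bounded by $1$ and differs by at most $e^{-K^2(t+3\tau)}$, for $t\le3\tau$, from
\begin{equation}\label{eq:stationary}
e^{\ii\omega_\nu t}\prod_{\nu'}(\lambda_{\nu'}+\ii\omega_{\nu'})^{-1}.
\end{equation}
Here $\nu'$ runs through $\nu$ and its descendants, and $\omega_{\nu'}$ is the
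sum of the selected frequencies below $\nu'$. These amplitudes are needed only
for $|t|\le2\tau$, and $K^2\tau=B^2\ge k^4$. We may thus replace them by
\eqref{eq:stationary}, which we use for all $t\in\R$.

Second, $|v_b^\pm(t)|\le\|\psi\|_\infty e^{-K^2(\tau\mp t)}$ on $\R$. By
induction, every fast vertex on the spine satisfies the same bound. If the root
is fast, its amplitude at $t=0$ is therefore negligible. This proves the claim
for $j<k$ and leaves only resonant families for $j=k$.

\emph{Step 4: the resonant root.}
The amplitude at $t=0$ is $\int_{\pm t>0}e^{\mp\lambda_*t}f(t)\dd t$, where $f$
is the product of the amplitudes of the children. By the bound on the spine and
\eqref{eq:root}, extending the integral to $\R$ causes a negligible error. For
$|\operatorname{Re}\zeta|<\lambda_\nu$ and integrable $e^{\zeta t}g$, Fubini's
theorem gives
\[
\int_\R e^{\zeta t}(\cS^\pm g)(t)\dd t
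=\frac1{\lambda_\nu\pm\zeta}\int_\R e^{\zeta t}g(t)\dd t.
\]
We apply this identity down the spine with $\zeta=\mp\lambda_*+\ii\omega_\nu$,
where $\omega_\nu$ is the sum of the selected frequencies not below $\nu$. It
produces the factors $(\lambda_\nu-\lambda_*\pm\ii\omega_\nu)^{-1}$, which have
modulus at most $1$. If $\omega$ is the sum of all $k$ selected frequencies, the
remaining integral is
\[
\int_\R e^{(\mp\lambda_*+\ii\omega)t}v_b^\pm(t)\dd t
=\Psi\big(\lambda_*\mp\ii(\omega-\omega_b)\big).
\]
By \eqref{eq:Psi} and Lemma~\ref{lem:resonance}, it is negligible unless the
selected frequencies are $K^2b_jR^{2j}$, $1\le j\le k$, in some order. These
selections are the labelings, and we obtain \eqref{eq:W}.
\end{proof}

\subsection{The limit of separated scales}

Formula \eqref{eq:W} depends on $R$ only through the denominators, which are
Laurent polynomials in $\delta\coloneqq1/R$. We now treat $\delta$ as a complex
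variable. We set
\[
\kappa\coloneqq\sum_{j=1}^k\Big(j+\Big\lceil\frac j{p-1}\Big\rceil\Big),\qquad
k'\coloneqq\frac k{p-1},\qquad
\gamma\coloneqq2(-p!\,N_p)^{k'}K^{-2(k+k')},
\]
and
\[
f_j^\pm(\alpha,t)\coloneqq
\begin{cases}
(\alpha^2+\ii t)^{-1}(\alpha^2\pm\ii t)^{-1}&\text{if $p-1$ divides $j$},\\
(\alpha^2+\ii t)^{-1}&\text{otherwise},
\end{cases}
\]
as well as
\[
E_a(x)\coloneqq\sum_{\iota=\pm1}\int\Psi(\lambda_*)e^{\ii\xi_*\cdot x}
\dd\mu^{\otimes(k+1)}(\eta).
\]

\begin{lemma}\label{lem:limit}
The function $\widetilde W_b^\pm(\delta)\coloneqq\delta^{-2\kappa}W_b^\pm$
extends holomorphically to $|\delta|<2k^{-3}$, with values in $L^2(\R^d)$ and
norm at most $X^C$. It satisfies
\begin{equation}\label{eq:limit}
\widetilde W_b^\pm(0)=\gamma\sum_a\Big(\prod_{j=1}^kf_j^\pm(a_j,b_j)\Big)E_a.
\end{equation}
\end{lemma}
\begin{proof}
Fix a labeled tree and a vertex $\nu\ne*$. The leaves below $\nu$ and the other
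leaves form two nonempty groups. Let $J_\nu$ be the set of levels in the group
that does not contain the closing carrier. Up to its sign, $\xi_\nu$ equals
$K\sum_{j\in J_\nu}a_j\delta^{-j}\mathbf e$ plus a vector of length at most $2B$
that is independent of $\delta$. Put $i_\nu\coloneqq\max I_\nu$,
$j_\nu\coloneqq\max J_\nu$, and $\ell_\nu\coloneqq\max\{i_\nu,j_\nu\}$. Then
\begin{equation}\label{eq:leading}
K^{-2}\delta^{2\ell_\nu}D_\nu^\pm
=a_{\ell_\nu}^2\mathbf 1_{j_\nu=\ell_\nu}
\pm\ii\,b_{\ell_\nu}\mathbf 1_{i_\nu=\ell_\nu}+O(k^2|\delta|),
\end{equation}
where the sign on the right is $+$ off the spine. The left-hand side is a
polynomial in $\delta$ of modulus at least $1/2$ on the disk. Hence
$\prod_{\nu\ne*}(D_\nu^\pm)^{-1}$ equals $\delta^{2\sum\ell_\nu}$ times a
holomorphic function bounded by $1$.

We claim that $\sum_{\nu\ne*}i_\nu\ge\kappa$. The unmarked leaves contribute
$\sum_jj$. To treat the other vertices, we attach a new leaf with label $0$ to
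the root, delete the marked leaf, and take its parent as the new root. Every
inner vertex keeps its number of children. The remaining sets $I_\nu$ are
exactly the sets of positive labels below the inner vertices of the new tree.
They therefore contribute $\sum_{j=1}^kn_j$, where $n_j$ is the number of inner
vertices that have a label $\ge j$ below them.

These $n_j$ vertices form a subtree containing the root, and at most
$(p-1)n_j+1$ branches hang from it. Each of the leaves $j,\dots,k$ is such a
branch, and a further branch contains the leaf $0$. Thus
\begin{equation}\label{eq:count}
(p-1)n_j\ge k-j+1,
\end{equation}
and the claim follows because $n_j$ is an integer. Since $\ell_\nu\ge i_\nu$, we
obtain holomorphy, and \eqref{eq:plancherel} gives the bound $X^C$.

A labeled tree contributes at $\delta=0$ only if $\sum\ell_\nu=\kappa$. In this
case, \eqref{eq:count} is an equality whenever $p-1$ divides $j-1$. For $j=1$,
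this shows that all inner vertices have $p$ children. For the other such $j$, it
shows that the leaves $0,\dots,j-1$ form a single branch. In the original tree,
all $k'$ inner vertices therefore lie on the spine. The root has the labels
$1,\dots,p-1$ as children, the next spine vertex has $p,\dots,2(p-1)$, and so
on.

Moreover, $\ell_\nu=i_\nu$ for all $\nu$. A leaf has $j_\nu=j$ if its carrier
has level $j$, and $j_\nu=k$ if it has the closing carrier. By induction, the
leaf with label $j<k$ has the carrier of level $j$. The leaf with label $k$ and
the marked leaf share the two remaining carriers in either order.

Conversely, each of these $2((p-1)!)^{k'}$ labeled trees has $i_\nu=j_\nu$ for
all $\nu\ne*$. The common value runs through $1,\dots,k$ on the unmarked leaves
and through $p-1,2(p-1),\dots,k$ on the spine. Since $c_\cT=(-pN_p)^{k'}$,
formula \eqref{eq:leading} yields \eqref{eq:limit}.
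\end{proof}

The tensor product structure of \eqref{eq:limit} gives a large determinant at
$\delta=0$, which we transfer to an admissible ratio of scales. Let
$m'\coloneqq\lceil m/2\rceil$.

\begin{proposition}\label{prp:matrix}
There are complex functions $F_k\in C^s(\overline\Omega)$, $u_k\in U$,
$v_i^-\in U_-$, and $v_i^+\in L^2(0,T)$, $1\le i\le m'$, all of norm at most $1$,
with the following property. The matrices
\[
H_j\coloneqq\big(h_j(F_k,F_k,u_k;v_i^-,v_{i'}^+)\big)_{1\le i,i'\le m'}
\]
are negligible for $j<2k$, and $\|H_{2k}^{-1}\|\le X^C$.
\end{proposition}
\begin{proof}
Fix $j$ and a sign. A nontrivial linear combination of the functions
$f_j^\pm(\alpha,\cdot)$, $1\le\alpha\le k$, is not zero, because their poles are
distinct. Its numerator has degree less than $2k$, so it does not vanish on all
of $\{1,\dots,2k\}$. Hence there is a subset $\mathcal B_j^\pm$ of $k$ of these
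numbers such that
$Z_j^\pm\coloneqq(f_j^\pm(\alpha,t))_{\alpha\le k,\,t\in\mathcal B_j^\pm}$ is
invertible. Its $k^2$ entries are reciprocals of Gaussian integers of modulus at
most $Ck^4$. Multiplying $\det Z_j^\pm$ by all of these integers gives a nonzero
Gaussian integer. Thus $|\det Z_j^\pm|\ge X^{-C}$, and the Kronecker product
$Z^\pm\coloneqq\bigotimes_jZ_j^\pm$ satisfies
\[
|\det Z^\pm|=\prod_{j=1}^k|\det Z_j^\pm|^{m/k}\ge X^{-Cm}.
\]

The Fourier transforms of the $E_a$ are even and nonnegative, and their supports
are disjoint by \eqref{eq:root}. The $E_a$ are therefore real and orthogonal. We
have $\Psi(\lambda_*)\ge e^{-10}$, and $\chi^{k+1}\ge c$ on $|x|\le k^{-3}$.
Hence $\|E_a\|_{L^2}\ge c\|\chi^{k+1}\|_{L^2}\ge k^{-C}$.

Let $A(\delta)$ be the $m\times m$ matrix with the entries
$\int_{\R^d}\widetilde W_b^-(\delta)\widetilde W_{b'}^+(\delta)\dd x$ for
$b\in\prod_j\mathcal B_j^-$ and $b'\in\prod_j\mathcal B_j^+$.
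Lemma~\ref{lem:limit} gives $\|A(\delta)\|\le X^C$ and
\[
A(0)=\gamma^2\,(Z^-)^\top\operatorname{diag}\big(\|E_a\|_{L^2}^2\big)\,Z^+.
\]
As $|\gamma|\ge X^{-C}$, we have $|\det A(0)|\ge X^{-Cm}$.
Lemma~\ref{lem:twoconst} provides $\delta\in[k^{-3}/2,k^{-3}]$ with
$|\det A(\delta)|\ge X^{-Cm}$, and Lemma~\ref{lem:sv} yields
$\sigma_{m'}(A(\delta))\ge X^{-C}$.

We use $R=1/\delta$ in \eqref{eq:data} and form the matrices of $h_j$ with the
functions $v_b^-$ and $v_{b'}^+$. For $j\le2k$, every summand of \eqref{eq:hj}
has a factor of index less than $k$, except for the summand with $j=2k$ and
$i=k$. By Lemma~\ref{lem:product} and \eqref{eq:wbound}, the matrices are
negligible for $j<2k$, and the matrix for $j=2k$ differs negligibly from
$\delta^{4\kappa}A(\delta)$. Since $\delta^{4\kappa}\ge X^{-C}$, its singular
value with index $m'$ is at least $X^{-C}$.

Let $v_i^\pm$ be the linear combinations of the $v_b^\pm$ that correspond to its
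first $m'$ pairs of singular vectors. All data then have norm at most $k^{Ck}$.
We divide them by this bound, which by Lemma~\ref{lem:expansion} decreases
$h_{2k}$ by a factor of at most $X^C$.
\end{proof}

\subsection{Hankel singular values for generic actuators and sensors}

So far, the actuator is complex and depends on $k$. To remove both restrictions,
we keep the functions $v_i^\pm$ of Proposition~\ref{prp:matrix} and consider
\[
\Delta_k(F,G,u)\coloneqq
\det\big(h(F,G,u;v_i^-,v_{i'}^+)\big)_{1\le i,i'\le m'}.
\]
Let $P_k(F,G,u)$ be the homogeneous part of degree $2km'$ in $u$. By
Lemma~\ref{lem:expansion}, $P_k$ is a continuous polynomial that is homogeneous
of degree $D\coloneqq(2k+2)m'$ in $(F,G)$.

\begin{lemma}\label{lem:real}
There are real $\hat F_k\in C^s(\overline\Omega)$ and $\hat u_k\in U$ of norm at
most $1$ such that $|P_k(\hat F_k,\hat F_k,\hat u_k)|\ge X^{-Cm}$.
\end{lemma}
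\begin{proof}
By Cauchy's formula, $P_k(F_k,F_k,u_k)$ is the mean value of
$\det\sum_j\zeta^{j-2k}H_j$ over a small circle $|\zeta|=X^{-C'}$. We have
$\|H_j\|\le mC^{j+1}$. For a large constant $C'$, the terms with $j>2k$ thus have
total norm at most $(8m\|H_{2k}^{-1}\|)^{-1}$. The same holds for the terms with
$j<2k$ if $k$ is large, because they are bounded by
$e^{2C'k^3\log k-ck^4}$. On the circle, the determinant therefore equals
$\det H_{2k}\det(I+E)$ with $\|E\|\le1/(4m)$. Since
$|\det(I+E)-1|\le e^{1/4}-1<1/2$, we obtain
$|P_k(F_k,F_k,u_k)|\ge|\det H_{2k}|/2\ge X^{-Cm}$.

Now evaluate $P_k$ at $F=G=\operatorname{Re}(e^{\ii\alpha}F_k)$ and
$u=\operatorname{Re}(e^{\ii\alpha'}u_k)$. The result is a trigonometric
polynomial in $(\alpha,\alpha')$ whose coefficient of
$e^{\ii D\alpha+2\ii km'\alpha'}$ is $2^{-D-2km'}P_k(F_k,F_k,u_k)$. Its maximum
modulus is at least the modulus of this coefficient.
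\end{proof}

Let $\theta_k$ be independent and uniformly distributed on $[-1,1]$, where $k$
runs through all sufficiently large multiples of $p-1$. We define the random
function
\begin{equation}\label{eq:Phi}
\Phi\coloneqq\sum_kk^{-2}\theta_k\hat F_k.
\end{equation}
Its law has compact support in $C^s(\overline\Omega)$. We say that a statement
holds for \emph{almost every} $(F,G)$ if it holds on a Borel set of real pairs
that, for every choice of real $F_0,G_0\in L^\infty(\Omega)$, contains
$(F_0+\Phi,G_0+\Phi)$ with probability one. Such a statement holds on a subset of
$C^s(\overline\Omega)^2$ that is prevalent in the sense of Hunt et al.\
\cite{HSY}, and in particular dense. Taking $G_0=F_0$, we see that it also holds
with $G=F$ for a prevalent set of $F\in C^s(\overline\Omega)$.

\begin{theorem}\label{thm:hankel}
Let Assumption~\ref{ass:data} hold. For almost every $(F,G)$, every
sufficiently small $\varrho>0$, and all sufficiently large $n$, there is a real
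$u\in U$ with $\|u\|_U\le\varrho$ and
\[
\sigma_n(\cH_u)\ge e^{-C\phi(n)}.
\]
\end{theorem}
\begin{proof}
Let $(F,G)=(F_0+\Phi,G_0+\Phi)$, and fix all variables in \eqref{eq:Phi} except
$\theta_k$. Then $P_k(F,G,\hat u_k)$ is a polynomial of degree $D$ in $\theta_k$
with leading coefficient $k^{-2D}P_k(\hat F_k,\hat F_k,\hat u_k)$. With
probability at least $1-k^{-2}$, the variable $\theta_k$ has distance at least
$(k^2D)^{-1}$ from all $D$ roots. In this event,
\begin{equation}\label{eq:good}
|P_k(F,G,\hat u_k)|\ge(k^4D)^{-D}|P_k(\hat F_k,\hat F_k,\hat u_k)|
\ge X^{-C_*m},
\end{equation}
because $D\log(k^4D)\le Cmk^2\log k$. The constant $C_*$ is independent of $F_0$
and $G_0$. The pairs with $|P_k(F,G,\hat u_k)|\ge X^{-C_*m}$ for all but finitely
many $k$ form a Borel set. By Fubini's theorem and the Borel--Cantelli lemma, it
contains $(F_0+\Phi,G_0+\Phi)$ almost surely.

Fix a pair in this set. For small $\varrho$, the function
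$\zeta\mapsto\Delta_k(F,G,\zeta\hat u_k)$ is holomorphic on $|\zeta|<2\varrho$,
and the underlying matrix has norm at most $Cm$. Cauchy's estimate shows that its
maximum on $|\zeta|\le\varrho$ is at least $\varrho^{2km'}X^{-C_*m}$.
Lemma~\ref{lem:twoconst} yields a real $\zeta\in[\varrho/2,\varrho]$ such that
$u\coloneqq\zeta\hat u_k$ satisfies $|\Delta_k(F,G,u)|\ge X^{-Cm}$. By
Lemma~\ref{lem:sv}, the matrix has at least $m/4$ singular values of size at
least $X^{-C}$. It is the product of the complexification of $\cH_u$ with two
operators of norm at most $\sqrt m$. Hence $\sigma_n(\cH_u)\ge X^{-C}$ for
$n\le m/4$.

Given a large $n$, we take the smallest multiple $k$ of $p-1$ with $k^k\ge4n$.
Then $k\log k\sim\log n$, and therefore $\log X=k^2\log k\sim\phi(n)$.
\end{proof}

\subsection{Error bound for arbitrary surrogates}

We can now prove the main result. Let
$\mathcal R\coloneqq\{y[u](0)\,|\,u\in\Uad\}\subset L^2(\Omega)$ be the reachable
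set.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:data} hold. For almost every $(F,G)$, every $\Uad$ that
satisfies Assumption~\ref{ass:controls}, and all sufficiently large $n$, the
following statements hold.
\begin{enumerate}
\item[(i)] Every surrogate of order $n$ has error at least $e^{-C\phi(n)}$.
\item[(ii)] There are $2^{n+1}$ controls in $\Uad$ that coincide on $(0,T)$ and
whose outputs have mutual distances at least $e^{-C\phi(n)}$ in $L^2(0,T)$.
\item[(iii)] Let $\mathcal E:\mathcal R\to\R^n$ be continuous or take at most
$2^n$ values, and let $\mathcal D:\R^n\to L^2(\Omega)$ be arbitrary. Then
$\sup_{y\in\mathcal R}\|y-\mathcal D(\mathcal E(y))\|_{L^2(\Omega)}
\ge e^{-C\phi(n)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\varrho$ so small that the ball of radius $2\varrho$ in $U$ lies in
$\Uad$ and that $u\mapsto\cH_u$ is Lipschitz continuous on it. This is possible
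by Proposition~\ref{prp:newton}. Theorem~\ref{thm:hankel} provides $u$ with
$\|u\|_U\le\varrho$ and a real subspace $V\subset U_-$ of dimension $n+1$ such
that $\|\cH_uv\|_{L^2}\ge\sigma\|v\|_U$ on $V$, where $\sigma=e^{-C\phi(n)}$. Let
$r\coloneqq c\sigma$ with a small constant $c$. For $v,v'$ in the closed ball
$V_r\subset V$ of radius $r$, the mean value inequality gives
\begin{equation}\label{eq:separation}
\|z[u+v]-z[u+v']\|_{L^2(0,T)}\ge(\sigma-Cr)\|v-v'\|_U
\ge\frac\sigma2\|v-v'\|_U.
\end{equation}
All controls $u+v$ coincide on $(0,T)$.

By the Borsuk--Ulam theorem, a continuous map from the boundary of $V_r$ to
$\R^n$ takes the same value at two antipodal points. Thus any surrogate of order
$n$ predicts the same output for $u+v$ and $u-v$ for some $v$ with $\|v\|_U=r$.
By \eqref{eq:separation}, its error is at least $\sigma r/2$. This proves (i).

A maximal $r/2$-separated subset of $V_r$ has at least $2^{n+1}$ points by a
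comparison of volumes. With \eqref{eq:separation}, this proves (ii).

Since $N$ is Lipschitz continuous on $[-M,M]$, Gronwall's lemma bounds the
left-hand side of \eqref{eq:separation} by
$C\|y[u+v](0)-y[u+v'](0)\|_{L^2(\Omega)}$. We obtain (iii) by applying either the
Borsuk--Ulam theorem or the pigeonhole principle to
$v\mapsto\mathcal E(y[u+v](0))$.
\end{proof}

\begin{remark}\label{rem:smooth}
For every fixed $s'$, the $C^{s'}$-norm of $\hat F_k$ is at most $k^{Ck}$ with
$C=C(s')$. If we replace the weights $k^{-2}$ in \eqref{eq:Phi} by
$e^{-k(\log k)^2}$, then $\Phi\in C^\infty(\overline\Omega)$, and \eqref{eq:good}
holds with $e^{(k\log k)^2}$ in place of $X$. Hence Theorems~\ref{thm:hankel} and
\ref{thm:main} hold for almost every actuator and sensor of class $C^\infty$ with
$(\log n)^2$ in place of $\phi(n)$. This still excludes every rate
$\exp(-n^\alpha)$ with $\alpha>0$.
\end{remark}

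\section{Galerkin ansatz}\label{sec:galerkin}

We show that the function $\phi$ in Theorem~\ref{thm:main} is optimal. As in
\cite{MU}, we alternate between products of basis vectors and impulse responses.
We do so on small oversampled patches, an idea from multiscale methods
\cite{BL,SS}. No genericity is needed for the upper bounds.

\subsection{Subspace approximation by localized impulse responses}

\begin{proposition}\label{prp:upper}
Let Assumptions~\ref{ass:data} and \ref{ass:controls} hold. For every large $L$
there is a subspace $V\subset L^2(\Omega)$ with
$\dim V\le\exp(C\sqrt{L\log L})$ such that $y[u](t)$ has distance at most
$Ce^{-L}$ from $V$ for all $u\in\Uad$ and all $t$.
\end{proposition}
\begin{proof}
In this proof, $\ell\coloneqq\sqrt{L\log L}$ and $\tau\coloneqq e^{-\ell}$. We
extend $u$ and $y=y[u]$ by zero for $t<-T$ and cover $\Omega$ by
$O(\tau^{-d/2})$ disjoint cubes of side $\sqrt\tau$. Fix such a cube $Q$ with
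center $\bar x$. Let $Q'$ be the concentric open cube of side $2L\sqrt\tau$, and
let $S(t)$ be the Dirichlet heat semigroup on $\Omega\cap Q'$. We set
\[
(\cK f)(t)\coloneqq\int_0^\tau S(t')f(t-t')\dd t',\qquad
\varpi(x)\coloneqq\sum_{i=1}^d\cosh\frac{x_i-\bar x_i}{\sqrt\tau}.
\]
The function $e^{t/\tau}\varpi$ solves the heat equation, and
$\varpi\ge\cosh L$ on $\partial Q'$. The maximum principle gives
$\cK\varpi\le e\tau\varpi$ and, on $\Omega\cap Q'$,
\begin{equation}\label{eq:local}
\big|y(t)-S(\tau)y(t-\tau)-\cK(Fu-N(y))(t)\big|\le Ce^{-L}\varpi.
\end{equation}

We approximate both operators in the operator norm of $L^\infty$, using
$\|S(t)\|_{L^2\to L^\infty}\le Ct^{-d/4}$. Let $\hat S$ be the part of $S(\tau)$
that belongs to Dirichlet eigenvalues at most $4L/\tau$. Comparison with the
eigenvalues of $Q'$ shows that its rank is at most $L^C$. Moreover,
$\|S(\tau)-\hat S\|\le CL^{d/2}e^{-2L}$.

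In the integral defining $\cK$, we discard an initial interval of length about
$e^{-L}$ and split the rest into $O(L)$ intervals $[t_0,2t_0]$. On each of them
we replace $S(t')$ by its Taylor polynomial of degree $J$ at $2t_0$. For an
eigenvalue $\lambda$, the remainder is at most
\[
\sum_{i>J}\frac{(t_0\lambda)^i}{i!}e^{-2t_0\lambda}
\le2\,(2/3)^Je^{-t_0\lambda/2}.
\]
With $J=O(L)$ we obtain an operator $\hat\cK$ such that
$\|\cK-\hat\cK\|\le Ce^{-L}$ and $\|\hat\cK\|\le2\tau$. If $f$ takes its values in
a fixed space of dimension $n$, then $\hat\cK f$ takes its values in a fixed
space of dimension at most $CL^2n$. This space is spanned by time derivatives of
impulse responses.

The function $g\coloneqq\hat Sy(\cdot-\tau)+\hat\cK(Fu)$ is bounded by $M+1$. It
takes its values in a space of dimension at most $L^C$ that is independent of
$u$. For $|\zeta|\le c/\tau$, the contraction principle yields a solution of
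\[
\hat y=g-\zeta\hat\cK N(\hat y)
\]
that is bounded by $M+2$ and holomorphic in $\zeta$. Its Taylor coefficients
satisfy $\|\hat y_i\|_\infty\le C(C\tau)^i$. Each $\hat y_i$ is a sum of at most
$C^i$ expressions with $i$ applications of $\hat\cK$ and at most $pi+1$ factors
$g$. Hence it takes its values in a space of dimension at most $L^{C(i+1)}$ that
is independent of $u$.

For $\zeta=1$, \eqref{eq:local} implies
$|y-\hat y|\le C\cK|y-\hat y|+Ce^{-L}\varpi$. As $\cK\varpi\le e\tau\varpi$, we
obtain $|y-\hat y|\le Ce^{-L}\varpi$, and $\varpi\le C$ on $Q$. Omitting the
$\hat y_i$ with $i>2L/\ell$ adds an error of at most $Ce^{-L}$. We restrict the
spaces of the other $\hat y_i$ to $\Omega\cap Q$, extend them by zero, and add
them over all cubes. The dimension of the sum is at most
$C\tau^{-d/2}L^{CL/\ell}\le e^{C\ell}$.
\end{proof}

\subsection{Galerkin approximation error and minimal order}

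Let $\tilde N(y)\coloneqq N(\max\{-M,\min\{M,y\}\})$. The \emph{Galerkin model}
on a finite-dimensional space $V'\subset H^1_0(\Omega)$ is
\begin{equation}\label{eq:galerkin}
(\partial_t\tilde y,v)+(\nabla\tilde y,\nabla v)+(\tilde N(\tilde y),v)=(Fu,v)
\quad\text{for all }v\in V',\qquad\tilde y(-T)=0,
\end{equation}
with $\tilde y(t)\in V'$ and output $(G,\tilde y)$. Here $(\cdot,\cdot)$ is the
inner product of $L^2(\Omega)$. This is a surrogate of order $\dim V'$.

\begin{theorem}\label{thm:galerkin}
Let Assumptions~\ref{ass:data} and \ref{ass:controls} hold. For all large $n$
there is a space $V'$ of dimension at most $n$ such that
$\|y[u](t)-\tilde y(t)\|_{L^2(\Omega)}\le e^{-c\phi(n)}$ for all $u\in\Uad$ and
all $t$.
\end{theorem}
\begin{proof}
Take $V$ from Proposition~\ref{prp:upper}. Let $P$ be the spectral projection of
the Dirichlet Laplacian on $\Omega$ for the eigenvalues up to $e^L$. We set
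$V'\coloneqq PV$ and denote the $L^2$-projection onto $V'$ by $\Pi$. With
$y=y[u]$ and $L^2(\Omega)$-norms, we have $\|Py-\Pi y\|\le Ce^{-L}$. Hence
\[
\|y-\Pi y\|\le e^{-L/2}(\|\nabla y\|+C),\qquad
\|\nabla(y-\Pi y)\|\le e^{-L/2}(\|\Delta y\|+C).
\]
Because $Fu-N(y)$ is uniformly bounded, so are $\sup_t\|\nabla y\|$ and
$\int\|\Delta y\|^2\dd t$. The difference $w\coloneqq\tilde y-\Pi y$ vanishes at
$-T$ and satisfies
\[
\tfrac12\partial_t\|w\|^2+\|\nabla w\|^2
=(\nabla(y-\Pi y),\nabla w)+(\tilde N(y)-\tilde N(\tilde y),w).
\]
Since $\tilde N$ is Lipschitz continuous, Young's inequality and Gronwall's lemma
give $\sup_t\|w\|\le Ce^{-L/2}$. For $L=c\phi(n)$ with a small $c$, we have
$\dim V'\le n$.
\end{proof}

\begin{corollary}\label{cor:order}
In the setting of Theorem~\ref{thm:main}, let $n_{\mathrm{all}}(L)$ be the
smallest order of a surrogate with error at most $e^{-L}$, and let
$n_{\mathrm{Gal}}(L)$ be the smallest order of such a model of the form
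\eqref{eq:galerkin}. Then, for large $L$,
\[
\exp\big(c\sqrt{L\log L}\big)\le n_{\mathrm{all}}(L)\le n_{\mathrm{Gal}}(L)
\le\exp\big(C\sqrt{L\log L}\big).
\]
In particular, $n_{\mathrm{Gal}}(L)\le n_{\mathrm{all}}(L)^{C/c}$.
\end{corollary}
\begin{proof}
We combine Theorems~\ref{thm:main} and \ref{thm:galerkin} and note that $\phi(n)$
is comparable to $L$ exactly if $\log n$ is comparable to $\sqrt{L\log L}$.
\end{proof}

\section{Application in mixed-integer optimal control}\label{sec:miocp}

Dynamic programming and tree search methods for binary controls can merge two
partial controls if they have nearly the same effect on the future. For a linear
equation and the tolerance $e^{-L}$, storing $O(L^2)$ coefficients with $O(L)$
bits each leaves $\exp(O(L^3))$ classes. This number is quasi-polynomial in the
inverse tolerance. For semilinear equations, no quasi-polynomial bound holds.

\begin{corollary}\label{cor:binary}
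In the setting of Theorem~\ref{thm:main}, let
$\Uad=\{u\,|\,\|u\|_\infty\le1\}$, which is admissible in the guiding example.
Let $L$ be large, and consider a uniform time grid that contains $0$ and has
width at most $e^{-L}$. Then there are at least
$\exp(\exp(c\sqrt{L\log L}))$ controls with values in $\{-1,1\}$ that are
constant on the grid intervals, coincide on $(0,T)$, and have outputs with mutual
distances at least $e^{-L}$ in $L^2(0,T)$.
\end{corollary}
\begin{proof}
We apply sum-up rounding \cite{SBD} separately on $(-T,0)$ and on $(0,T)$ to each
control $u$ of Theorem~\ref{thm:main}(ii). The rounded controls $\tilde u$
coincide on $(0,T)$, and $g(t)\coloneqq\int_{-T}^t(u-\tilde u)\dd t'$ satisfies
$|g|\le Ce^{-L}$. The solution of the heat equation with source $F(u-\tilde u)$
is the time derivative of the solution with source $Fg$. By maximal regularity,
its norm in $L^2((-T,T)\times\Omega)$ is at most $Ce^{-L}$. Gronwall's lemma then
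gives $\|z[u]-z[\tilde u]\|_{L^2}\le Ce^{-L}$; see \cite{HS} for estimates of
this kind. We choose $n=\lceil\exp(c\sqrt{L\log L})\rceil$ with $c$ so small that
the distances in Theorem~\ref{thm:main}(ii) are at least $e^{-L/2}$. After
rounding they are at least $e^{-L}$. The claim follows after decreasing $c$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the minimal order of surrogate models for semilinear heat
equations with one input and one output, up to a constant in the exponent. Any
polynomial nonlinearity raises it from $O(L^2)$ to
$\exp(\Theta(\sqrt{L\log L}))$ for almost every actuator and sensor. The growth
of control-independent bases is therefore caused by the input--output behavior of
the equation, and a nonlinear choice of coordinates does not remove it.

The result is asymptotic. The constants in the two exponents do not match, so
nonlinear models may still be much smaller at practical tolerances. We have also
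restricted ourselves to the zero initial state. The lower bound is generic and
makes no statement about special data such as real analytic actuators.

\appendix
\section{Two elementary estimates}\label{app}

\begin{lemma}\label{lem:twoconst}
There is an absolute constant $\theta\in(0,1)$ such that every holomorphic
function $f$ on $|\zeta|<2\varrho$ with $|f|\le A$ satisfies
\[
\max_{|\zeta|\le\varrho}|f(\zeta)|\le
A^{1-\theta}\max_{\zeta\in[\varrho/2,\varrho]}|f(\zeta)|^\theta.
\]
\end{lemma}
\begin{proof}
This is the two-constants theorem; see \cite[Sec.\,4.3]{Ran}. We scale to
$\varrho=A=1$. Let $g$ be the harmonic function on
$\{|\zeta|<2\}\setminus[1/2,1]$ with the boundary values $1$ on the segment and
$0$ on the circle. It is continuous and has a positive minimum $\theta$ on
$|\zeta|\le1$. As $\log|f|$ is subharmonic,
$\log|f|\le g\,\log\max_{[1/2,1]}|f|$.
\end{proof}

\begin{lemma}\label{lem:sv}
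Let $H$ be an $m\times m$ matrix with $\|H\|\le A$ and $|\det H|\ge A^{-m}$ for
some $A\ge1$. Then $\sigma_{\lceil m/2\rceil}(H)\ge A^{-3}$.
\end{lemma}
\begin{proof}
Let $\sigma$ be this singular value. If $\sigma\le1$, then
$A^{-m}\le\prod_i\sigma_i(H)\le A^{m/2}\sigma^{m/2}$.
\end{proof}

\end{document}
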